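# Exact posteriors from logarithmically many samples: prediction by randomized pseudo-moment matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical model is usually fitted so that it can later be combined with noisy measurements of a new instance. We determine how much training data this requires. For every positive Markov random field on a known bounded-degree graph with $N$ nodes, at any fixed temperature, a randomized form of pseudo-moment matching turns $O(\log N)$ samples into a model whose posterior is *exact*, up to an event of small probability. The estimation error is not negligible. Instead, it is given the law of one more observation of the new instance. For Ising models in Gaussian noise, $M$ samples suffice to match, for every bounded loss, an oracle that knows the model and whose signal-to-noise ratio is lower by $O(\sqrt{\log N/M})$. At the cost of another logarithmic factor, the training data may also be noisy. We prove that the general sample bound is optimal up to constants, and the Gaussian rate up to $\sqrt{\log N}$. By contrast, every scheme that first estimates the parameters and then performs exact inference needs $\Omega(\sqrt N)$ samples.

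## 1 Introduction

Prediction with an undirected graphical model has two steps. Parameters are estimated from training data, and the fitted model is then conditioned on a noisy measurement of a new instance. What matters in the end is whether the resulting decisions are as good as those that the true model would have given.

Wainwright, Jaakkola and Willsky [17] proposed analyzing the two steps together. Their closed-form estimator, *pseudo-moment matching*, returns incorrect parameters. When it is paired with tree-reweighted belief propagation, however, the errors cancel and the empirical marginals are recovered. This cancellation is exact only before any measurement arrives. They tested its robustness numerically with unlimited data, and left open the cases of finite samples and of partially observed data. Wainwright [16] later bounded the average squared prediction error in the large-sample limit, and Domke [8] trained approximate marginals directly.

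The known finite-sample results leave a wide gap. Every parameter of a bounded-degree model can be estimated to constant accuracy from $O(\log N)$ samples [1, 10, 15]. But $N$ small errors can change a posterior completely, and at low temperature they can reverse even a single marginal. Learning the model in total variation protects all decisions, but takes of order $N$ samples [7]. Guarantees with less data concern special tasks. Bresler and Karzand [5] and Boix-Adserà, Bresler and Koehler [3] treat queries on boundedly many variables of an unknown tree. Universal denoising [18] treats losses that average over the sites of a stationary source.

We show that logarithmically many samples suffice for all prediction tasks. The learner needs only a faint additional measurement of each node, which we call a *probe*. It can be split off from an ordinary noisy measurement at the price of a slight increase in noise. The learner returns a Markov random field on the original graph, and conditioning this field on the measurement gives the true conditional law of the new instance, given the field and the measurement. No correlation decay or sign condition is assumed. We also show that the probe is necessary, and that it must enter the estimation step.

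The argument has two parts. First, we write the model as a ratio of local tables, as in pseudo-moment matching. If the new instance is added to the counts in the numerator and subtracted from those in the denominator, then the unknown parameters cancel from Bayes' rule. Second, although the new instance is hidden, a change of one count is so small that the probe suffices to simulate it.

Several ingredients have precedents. The local factorization was used for learning by Abbeel, Koller and Ng [1]. Obtaining calibration by counting the test point is the idea behind Venn predictors [14], where it is applied to a single table. Simulating one experiment from another goes back to Blackwell [2]. We use versions of cloning [4], signed kernels [11] and data thinning [13], along with the channel inversion of [18]. Faint side information is also a familiar analytical device [12]. The exact posterior identity for a whole Markov random field, its realization from a probe, and the resulting sample bounds are, to our knowledge, new.

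Section 2 fixes notation. Section 3 develops the estimator, and Section 4 proves the prediction guarantees. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 2 Notation and background

**Graphical models:** Let $G=(V,E)$ have $N\ge2$ nodes and maximum degree $\Delta$. Each variable $x_s$ takes values in $\mathcal X=\{0,\dots,m-1\}$; binary variables are sometimes coded as $\pm1$. For $S\subseteq V$, let $\Gamma(S)$ be the set of nodes outside $S$ with a neighbor in $S$. Let $\mathcal S$ be the set of nonempty cliques with at most $k$ nodes. We consider the class $\mathcal P$ of distributions satisfying

$$p(\mathbf x)\propto\exp\Big\{\sum_{S\in\mathcal S}\theta_S(x_S)\Big\},\qquad p(x_s\mid x_{V\setminus s})\ge b\quad\text{for all }s,\mathbf x. \tag{1}$$

Pairwise models have $k=2$. Any bound on the potentials gives some $b>0$, so every fixed temperature is allowed. By the chain rule, $p(x_A\mid x_B)\ge b^{|A|}$ for disjoint sets $A,B$.

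The learner knows $G$, $k$ and $b$, and receives IID samples $\mathbf Y=\{\mathbf y^1,\dots,\mathbf y^M\}$ from $p$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(m,\Delta,k,b)$ and may change between occurrences.

**A closed-form factorization:** For $S\in\mathcal S$, define the table

$$Q_S(a)=p(x_S=a\mid x_{\Gamma(S)}=0).$$

Define integer counting numbers $c_S$, as in [19], by requiring $\sum_{S\in\mathcal S:\,S\supseteq A}c_S=1$ for all $A\in\mathcal S$. They are determined recursively from the largest cliques downward, and are bounded in terms of $\Delta$. The following is a form of the Hammersley–Clifford expansion; see [1].

**Lemma 1.** *Every $p\in\mathcal P$ satisfies $p(\mathbf x)\propto\prod_{S\in\mathcal S}Q_S(x_S)^{c_S}$.*

*Proof.* Möbius inversion of each potential gives $\log p(\mathbf x)=\text{const}+\sum_{A\in\mathcal S}g_A(x_A)$, where $g_A$ vanishes whenever one of its arguments is $0$. By the Markov property, $Q_S$ is the law of $x_S$ given $x_{V\setminus S}=0$. Hence $\log Q_S(x_S)=\text{const}+\sum_{\emptyset\ne A\subseteq S}g_A(x_A)$. Multiply by $c_S$ and sum. □

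For pairwise models, the lemma reads

$$p(\mathbf x)\propto\prod_{s\in V}Q_s(x_s)\prod_{(s,t)\in E}\frac{Q_{st}(x_s,x_t)}{Q_s(x_s)Q_t(x_t)}. \tag{2}$$

This is the pseudo-moment matching formula [17, eq. (16)] with unit edge weights. Using conditional tables in place of marginals makes it exact on graphs with cycles.

**Prediction:** A new instance $\mathbf x\sim p$, independent of $\mathbf Y$, generates a measurement $\mathbf z$ through a known model $p(\mathbf z\mid\mathbf x)$. This model need not factorize, and it may be uninformative. A decision $d$ incurs a loss $L(d,\mathbf x,\mathbf z)\in[0,1]$. The *Bayes risk* $\mathcal R^*$ is the smallest expected loss of a rule that sees $\mathbf z$ and knows $p$. We assume that minimizing decisions exist. The risk of a learner is its expected loss over all sources of randomness, including $\mathbf Y$.

**Probes:** A measurement $r$ of a finite variable $\xi$ has *strength* $\kappa\in(0,1]$ if there are known functions $\ell_a(r)$, possibly negative, such that

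$$\mathbb E[\ell_a(r)\mid\xi]=\mathbb 1\{\xi=a\},\qquad\sum_a\ell_a(r)=1,\qquad\sum_a|\ell_a(r)|\le1/\kappa. \tag{3}$$

For example, a binary symmetric channel with $\mathbb E[r\mid\xi]=\kappa\xi$ has strength $\kappa$, with $\ell_a(r)=(1+ar/\kappa)/2$. Every finite channel with linearly independent rows has positive strength. For conditionally independent measurements of several variables, strengths multiply: take products of the functions $\ell_a$.

A *probe of strength $\kappa$* is a collection $\mathbf r=\{r_s\}$, where $r_s$ is a measurement of $x_s$ of strength $\kappa$. Given $\mathbf x$, the $r_s$ are independent of each other and of $\mathbf z$.

## 3 Randomized pseudo-moment matching

We first describe an ideal estimator that has access to $\mathbf x$, and then show how to simulate it.

### 3.1 Basic set-up

**Tables and pools:** List each clique $S$ exactly $|c_S|$ times. This gives an index set $\mathcal I$, with a clique $S_i$ and a sign $\sigma_i=\operatorname{sign}(c_{S_i})$ for each $i\in\mathcal I$. Writing $Q_i=Q_{S_i}$, Lemma 1 becomes

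$$p(\mathbf x)\propto\prod_{i\in\mathcal I}Q_i(x_{S_i})^{\sigma_i}. \tag{4}$$

Each node belongs to at most $D\le C$ of the sets $S_i$, so $|\mathcal I|\le CN$.

Color $\mathcal I$ greedily with $\chi\le C$ colors, so that cliques of the same color are disjoint and non-adjacent. Give each color its own batch of $\lfloor M/\chi\rfloor$ samples. For each $i$, scan the batch of its color, and record $y_{S_i}$ whenever $y_{\Gamma(S_i)}=0$. The first

$$n=\big\lfloor\tfrac12b^{k\Delta}\lfloor M/\chi\rfloor\big\rfloor$$

records form *pool $i$*. Let $\nu_i(a)$ be the number of these records equal to $a$. The pools are *good* if each has $n$ records and $\nu_i(a)\ge b^kn/2$ for all $i,a$.

**Lemma 2 (Independence).** *The pools can be coupled with mutually independent ideal pools, the $i$th consisting of $n$ IID draws from $Q_i$, so that with probability at least $1-CNe^{-cM}$ the two collections agree and are good.*

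*Proof.* In each batch, condition on all coordinates outside the cliques of that color. This fixes the boundary values of all these cliques. By the Markov property, the remaining blocks $y^l_{S_i}$ are independent over both $i$ and $l$, and a block with zero boundary has law $Q_i$. Complete any short pool with fresh draws from $Q_i$. The conditional law of the completed pools does not depend on the conditioning, so they are ideal.

The number of records available to pool $i$ is binomial with mean at least $2n$. Each cell count of an ideal pool is binomial with mean at least $b^kn$. Chernoff's inequality and a union bound finish the proof. □

**Counting the new instance:** Keep each record of each ideal pool independently with probability $1/2$, and let $t_i$ be the table of retained counts. With $e_a$ denoting a single count in cell $a$, set

$$u_i^*=t_i+\sigma_i\,e_{x_{S_i}}. \tag{5}$$

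Any collection $\mathbf u=\{u_i\}$ of nonnegative tables that can arise in this way, and any collection of positive tables, defines a Markov random field on $G$:

$$q_{\mathbf u}(\mathbf x)\propto\frac{\prod_{i:\,\sigma_i=+1}u_i(x_{S_i})}{\prod_{i:\,\sigma_i=-1}\big(u_i(x_{S_i})+1\big)}. \tag{6}$$

Its posterior is $q_{\mathbf u}(\mathbf x\mid\mathbf z)\propto q_{\mathbf u}(\mathbf x)\,p(\mathbf z\mid\mathbf x)$.

**Lemma 3 (Exactness).** *For every $p\in\mathcal P$ and every nonnegative value $\mathbf u$ of $\mathbf u^*$, the conditional law of $\mathbf x$ given $\mathbf u^*=\mathbf u$ and $\mathbf z$ is $q_{\mathbf u}(\cdot\mid\mathbf z)$.*

*Proof.* Write $|t|$ for the total of a table. Given its total, $t_i$ is multinomial, so

$$\Pr(t_i=t)=\beta(|t|)\prod_a\frac{Q_i(a)^{t(a)}}{t(a)!},\qquad\beta(j)=2^{-n}\binom nj\,j!.$$

Substitute $t=u_i-\sigma_ie_a$, where $a=x_{S_i}$. The total $|u_i|-\sigma_i$ does not depend on $a$. Up to a factor independent of $\mathbf x$, we therefore have

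$$\Pr(u_i^*=u_i\mid\mathbf x)\propto\begin{cases}u_i(a)/Q_i(a),&\sigma_i=+1,\\[2pt] Q_i(a)/(u_i(a)+1),&\sigma_i=-1.\end{cases}$$

Given $\mathbf x$, the tables and $\mathbf z$ are independent. When we multiply their likelihoods by the prior (4), every factor $Q_i$ cancels. □

Thus the entire discrepancy between $q_{\mathbf u^*}$ and $p$ is the likelihood of a valid observation of $\mathbf x$.

### 3.2 Simulating the extra count

The learner cannot form (5) directly, because $\mathbf x$ is hidden. However, a probe can simulate any sufficiently weak channel.

**Lemma 4 (Simulation).** *Let $r$ be a measurement of $\xi$ of strength $\kappa$.*

*(a) Let $K$ be a channel with finite output satisfying $K(u\mid a)\le(1+\kappa)K(u\mid a')$ for all $u,a,a'$. Then $\sum_a\ell_a(r)K(\cdot\mid a)$ is a probability distribution. Given $\xi$, a draw from it has law $K(\cdot\mid\xi)$.*

*(b) If $\xi\in\mathcal X$, then from $r$ one can generate $D$ measurements of $\xi$ that are independent given $\xi$, each of strength $\kappa/(8mD)$.*

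*Proof.* (a) Put $K_0(u)=\min_aK(u\mid a)$. Since $0\le K(u\mid a)-K_0(u)\le\kappa K_0(u)$, condition (3) gives

$$\Big|\sum_a\ell_a(r)K(u\mid a)-K_0(u)\Big|\le K_0(u). \tag{7}$$

The mixture is therefore nonnegative. By (3), it has total mass one and conditional expectation $K(\cdot\mid\xi)$.

(b) Consider the channel $J_\lambda(v\mid a)=(1-\lambda)/m+\lambda\mathbb 1\{v=a\}$. It has strength $\lambda/2$, with $\ell_a(v)=\lambda^{-1}\big(\mathbb 1\{v=a\}-(1-\lambda)/m\big)$. For $\lambda=\kappa/(4mD)$, the likelihood ratios of its $D$-fold product are at most $(1+2m\lambda)^D\le e^{\kappa/2}\le1+\kappa$. Apply (a) to this product. □

Apply part (b) at each node, and give each table its own copies. Table $i$ then has a measurement of $x_{S_i}$ of strength

$$\kappa_1=\big(\kappa/(8mD)\big)^k,$$

with associated weights $\ell^i_a$. These measurements are independent given $\mathbf x$.

It remains to check that (5) is a weak channel. Fix a good pool and drop the index $i$. Given the pool, $t$ has law $B(t)=\prod_a\binom{\nu(a)}{t(a)}2^{-\nu(a)}$. Set $\rho=\kappa_1/32$ and define

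$$\mathcal U=\big\{u:\ |u(a)-\nu(a)/2|\le\rho\,\nu(a)/2\ \text{ for all }a\big\},$$

$$K(u\mid a)=\frac{B(u-\sigma e_a)\,\mathbb 1\{u\in\mathcal U\}}{Z_a}, \tag{8}$$

where $Z_a$ is the normalizing constant.

**Lemma 5 (Weakness).** *Suppose that $\rho\,\nu(a)\ge4$ for all $a$. Then $K(u\mid a)\le(1+\kappa_1)K(u\mid a')$ for all $u,a,a'$. Moreover, $K(\cdot\mid a)$ is within total variation distance $Ce^{-c\rho^2n}$ of the law of $t+\sigma e_a$.*

*Proof.* For $u\in\mathcal U$,

$$\frac{B(u-e_a)}{B(u)}=\frac{u(a)}{\nu(a)-u(a)+1},\qquad\frac{B(u+e_a)}{B(u)}=\frac{\nu(a)-u(a)}{u(a)+1}.$$

Both ratios lie between $(1-\rho)/(1+2\rho)$ and $(1+\rho)/(1-\rho)$, and hence in $[e^{-4\rho},e^{4\rho}]$. The same is then true of $Z_a/B(\mathcal U)$. Consequently,

$$\frac{K(u\mid a)}{K(u\mid a')}\le e^{16\rho}=e^{\kappa_1/2}\le1+\kappa_1.$$

The total variation distance equals $1-Z_a=\Pr(t+\sigma e_a\notin\mathcal U)$. This event requires $|t(a')-\nu(a')/2|>\rho\,\nu(a')/4$ for some $a'$. By Hoeffding's inequality, its probability is at most $\sum_{a'}2e^{-\rho^2\nu(a')/8}$. Finally, $\nu(a')\ge b^kn/2$. □

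> **Algorithm 1 (Randomized pseudo-moment matching).**
>
> 1. Form the pools from $\mathbf Y$. If they are not good, set all table entries to one and go to step 4.
> 2. Use Lemma 4(b) to compute the weights $\ell^i_a$ from the probe.
> 3. Independently for each $i\in\mathcal I$, draw $u_i$ from $\sum_a\ell^i_aK_i(\cdot\mid a)$, with $K_i$ given by (8).
> 4. Return the model $q_{\mathbf u}$ of equation (6).

The algorithm uses neither $\mathbf z$ nor the loss, and computes no partition function. Each $K_i(\cdot\mid a)$ is a product of shifted, truncated binomials. By (7), the distribution in step 3 is at most twice any one of these products, so rejection sampling needs two trials on average. The expected total cost is $O(NM)$ arithmetic operations.

## 4 Joint estimation and prediction

We can now state the main result.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Run Algorithm 1 with a probe of strength $\kappa$ and*

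$$M\ \ge\ C\,\kappa^{-2k}\log(N/\varepsilon) \tag{9}$$

*samples. For every $p\in\mathcal P$ and every measurement model, the laws of $(\mathbf x,\mathbf z,\mathbf u)$ and $(\mathbf x,\mathbf z,\mathbf u^*)$ are within total variation distance $\varepsilon$. Consequently:*

*(a) The fitted posterior is the conditional law of the whole configuration, in the sense that*

$$\mathbb E\,\big\|\Pr(\mathbf x\in\cdot\mid\mathbf u,\mathbf z)-q_{\mathbf u}(\cdot\mid\mathbf z)\big\|_{\rm TV}\le2\varepsilon.$$

*(b) For every loss with values in $[0,1]$, the decision that is optimal under $q_{\mathbf u}(\cdot\mid\mathbf z)$ has risk at most $\mathcal R^*+\varepsilon$.*

*Proof.* Couple the pools as in Lemma 2, independently of $(\mathbf x,\mathbf z,\mathbf r)$. Condition on $\mathbf x$, on $\mathbf z$, and on pools that agree and are good. Since $\rho^2=c\kappa^{2k}$, condition (9) ensures the hypothesis of Lemma 5.

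By Lemmas 4 and 5, the tables $u_i$ are conditionally independent, with laws $K_i(\cdot\mid x_{S_i})$. The tables $u_i^*$ are also conditionally independent, and Lemma 5 compares the two laws for each $i$. Summing over $i$ and adding the failure probability from Lemma 2 bounds the total variation distance by

$$CNe^{-cM}+CNe^{-c\kappa^{2k}M}\le\varepsilon.$$

Let $\pi(\cdot\mid\mathbf u,\mathbf z)$ be the conditional law of $\mathbf x$ in the ideal experiment. By Lemma 3, we may take $\pi(\cdot\mid\mathbf u,\mathbf z)=q_{\mathbf u}(\cdot\mid\mathbf z)$ for all positive tables. Algorithm 1 returns only positive tables.

For (a), draw $(\mathbf u,\mathbf z)$ from its actual law, and then draw $\mathbf x$ from $\pi$. This joint law is within $\varepsilon$ of the ideal one, and hence within $2\varepsilon$ of the actual one. The latter distance is the expectation in (a).

For (b), let $d(\mathbf u,\mathbf z)$ minimize expected loss under $\pi$. In the ideal experiment, $d$ is a Bayes rule based on $(\mathbf u^*,\mathbf z)$. Its risk there is at most $\mathcal R^*$, because a rule is free to ignore $\mathbf u^*$. Passing to the actual experiment changes the risk by at most $\varepsilon$. □

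Part (b) covers the error at any one node, exact recovery of $\mathbf x$, and prediction of arbitrary global functions. The coupling also applies to approximate inference. Any algorithm run on $q_{\mathbf u}(\cdot\mid\mathbf z)$, including tree-reweighted belief propagation, behaves as it would on the true posterior given $(\mathbf u^*,\mathbf z)$.

When each node is measured through noise, no separate probe is needed. In the next result, the loss is any function of $(d,\mathbf x)$ with values in $[0,1]$.

**Corollary 1.** *(a) Let $\mathbf x\in\{\pm1\}^N$ be measured as $\mathbf w=\mathbf x+\mathcal N(0,\gamma^{-1}I)$, and let $\mathcal R^*(\gamma)$ be the Bayes risk. Suppose that $0<\tau\le1$ and $M\ge C\tau^{-k}\log(N/\varepsilon)$. For each $\gamma>\tau$, a learner that sees only $\mathbf Y$ and $\mathbf w$ achieves risk*

$$\mathcal R(\gamma)\le\mathcal R^*(\gamma-\tau)+\varepsilon. \tag{10}$$

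*In comparison with the oracle at the same noise level,*

$$\int_\tau^\infty\big(\mathcal R(\gamma)-\mathcal R^*(\gamma)-\varepsilon\big)_+\,d\gamma\le\tau. \tag{11}$$

*(b) Let each node be measured independently through a channel $W$ with finite output set $\mathcal Z$ and linearly independent rows. For $0<\tau\le1$, put $W_\tau=(1-\tau)W+\tau/|\mathcal Z|$. Then $C_W\tau^{-2k}\log(N/\varepsilon)$ samples suffice to achieve risk at most $\varepsilon$ above the Bayes risk for $W_\tau$. The constant $C_W$ also depends on $W$.*

*Proof.* (a) Draw an independent $\mathbf g\sim\mathcal N(0,I)$, let $\alpha^2=\tau/(\gamma(\gamma-\tau))$, and set

$$\mathbf z=\mathbf w+\alpha\mathbf g,\qquad\mathbf w'=\mathbf w-\mathbf g/(\alpha\gamma).$$

Given $\mathbf x$, these are independent Gaussian vectors with mean $\mathbf x$ and coordinate variances $1/(\gamma-\tau)$ and $1/\tau$. The signs of $\mathbf w'$ form a binary symmetric probe of strength $\Pr(|\mathcal N(0,1)|\le\sqrt\tau)\ge\sqrt\tau/2$. Theorem 1 now gives (10).

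The function $\mathcal R^*$ is nonincreasing, since noise can always be added, and it takes values in $[0,1]$. Hence the integral of $\mathcal R^*(\gamma-\tau)-\mathcal R^*(\gamma)$ telescopes to at most $\tau$, which gives (11).

(b) Let $W$ have strength $\kappa_0$, with functions $\ell_a$, and put $\lambda=\tau\kappa_0/(m|\mathcal Z|)$. Given the output $w$ at a node, draw $(z,r)$ with probability

$$\frac{(1-\tau)\mathbb 1\{z=w\}+\tau/|\mathcal Z|}{m}+\sum_a\ell_a(w)\,W_\tau(z\mid a)\Big(J_\lambda(r\mid a)-\frac1m\Big).$$

The second term has absolute value at most $\lambda/\kappa_0$, so the expression is nonnegative. It sums to one, and its expectation given $x_s$ is $W_\tau(z\mid x_s)J_\lambda(r\mid x_s)$. We have thus produced a measurement through $W_\tau$ and a probe of strength $\lambda/2$. Apply Theorem 1. □

For pairwise models, we may take $\tau=C\sqrt{\log(N/\varepsilon)/M}$ in part (a). By (11), for each model and loss, the excess risk at the same noise level is at most $\varepsilon+\sqrt\tau$ outside a set of $\gamma$ of measure at most $\sqrt\tau$.

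We turn next to partially observed training data.

**Theorem 2.** *Suppose that each coordinate of each training sample is seen only through an independent known channel of strength $\kappa_0$. Then the conclusions of Theorem 1 can be achieved with*

$$M\ge C\kappa^{-2k}\log^2\!\big(N/(\kappa\varepsilon)\big)$$

*samples, where $C$ also depends on $\kappa_0$.*

*Proof.* Constants in this proof may depend on $\kappa_0$. Put $A_i=S_i\cup\Gamma(S_i)$. These sets have bounded size, and each node lies in boundedly many of them. By Lemma 4(b), for each table $i$ and sample $l$ we can generate a measurement of $y^l_{A_i}$ of strength $c$. These measurements are independent given the clean data $\mathbf Y$. Let $\ell^{i,l}$ be the corresponding weight vectors from (3).

Form $M'$ disjoint groups of $g$ samples each. For each table and group, average the vectors $\ell^{i,l}$ over the group. The average sums to one. Given $\mathbf Y$, its expectation is the empirical distribution of $y_{A_i}$ in that group. If the average is nonnegative, draw a configuration from it; otherwise use a fixed configuration.

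Unconditionally, the vectors being averaged are IID and bounded, and each entry has mean at least $b^{|A_i|}$. By Hoeffding's inequality, a negative entry occurs with probability at most $Ce^{-cg}$. Since the average has bounded $\ell_1$ norm, the law of the draw given $\mathbf Y$ is within expected total variation distance $Ce^{-cg}$ of the empirical distribution.

The draws are independent given $\mathbf Y$. Jointly, they are therefore within distance $CNM'e^{-cg}$ of the following experiment: each table independently picks a uniform member of each group, and sees its clean restriction to $A_i$.

In that experiment, assign whole groups to colors and form the pools as before. After conditioning also on the picks, the proof of Lemma 2 applies unchanged, with $M'$ in place of $M$. The proof of Theorem 1 uses the data only through that lemma. It thus suffices to take $M'=\lceil C\kappa^{-2k}\log(N/\varepsilon)\rceil$ and $g=\lceil C\log(NM'/\varepsilon)\rceil$. □

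Combining Theorem 2 with the splitting in Corollary 1, a learner can compete with the oracle without ever seeing a clean value of any variable.

## 5 Lower bounds

Our first lower bounds apply to every learner, even one designed for the loss at hand. All examples in this section are binary and satisfy (1) with $b=1/4$.

**Theorem 3.** *(a) Fix $k$. Suppose that $\kappa^k\le1/8$, $N\kappa^{2k}\ge C$ and*

$$M\le c\,\kappa^{-2k}\log(N\kappa^{2k}).$$

*There are a graph of maximum degree $k-1$ and a zero-one loss, with no measurement $\mathbf z$, for which the following holds. Every learner with a binary symmetric probe of correlation $\kappa$ has risk at least $0.9$ under some model with $\mathcal R^*\le0.1$.*

*(b) Fix $\gamma>0$ and let $N$ be even. There is $c=c(\gamma)>0$ such that the following holds whenever $1\le M\le cN$ and $0\le\tau\le c/\sqrt M$. For some zero-one loss, every learner with a Gaussian measurement at level $\gamma$ has risk at least $0.9$ under some pairwise model on a perfect matching with $\mathcal R^*(\gamma-\tau)\le0.1$.*

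For constant $\varepsilon$, part (a) matches (9) whenever $\kappa^{-2k}\le\sqrt N$. Taking $\kappa^{2k}=C/N$ shows that a learner with no probe needs $\Omega(N)$ samples. Part (b) shows that the pairwise rate in Corollary 1(a) is optimal up to the factor $\sqrt{\log N}$.

*Proof.* (a) Put $\eta=4\kappa^k$, $H=\lceil100/\eta^2\rceil$ and $J=\lfloor N/(kH)\rfloor$. Form $H$ groups, each containing $J$ disjoint $k$-cliques, and leave any other nodes isolated and uniform. Write $\phi_S(\mathbf x)=\prod_{s\in S}x_s$. In each group, choose one special clique uniformly at random, and give it the law proportional to $1+\eta\phi_S$. The other cliques are uniform.

A decision selects one clique in each group and guesses its parity. Each guess scores $+1$ if correct and $-1$ otherwise. The loss is one if the average score is below $3\eta/4$. An oracle that selects the special cliques and guesses $+1$ has mean score $\eta$. By Hoeffding's inequality, $\mathcal R^*\le e^{-H\eta^2/32}<0.1$.

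Given the probe, the conditional mean of $\phi_S(\mathbf x)$ has absolute value $\kappa^k$ for an ordinary clique. For a special clique, it equals

$$\frac{\eta+\kappa^k\phi_S(\mathbf r)}{1+\eta\kappa^k\phi_S(\mathbf r)},$$

which has absolute value at most $\eta+\kappa^k$. Given $(\mathbf Y,\mathbf r)$, the expected score in a group is therefore at most $\kappa^k+\eta P_{\max}$. Here $P_{\max}$ is the largest posterior probability that any one of its cliques is special.

One sample of a group has Kullback–Leibler divergence at most $\eta^2$ from the uniform law, and the probe is a degraded additional sample. Also $J\ge(N\kappa^{2k})^{1/2}$ when $C$ is large. For suitable constants, Fano's inequality gives

$$\mathbb EP_{\max}\le\frac{(M+1)\eta^2+\log2}{\log J}\le\frac18.$$

Given $(\mathbf Y,\mathbf r)$ and the decision, the scores are independent. Moreover, the variables $P_{\max}$ are IID across groups. The scores are thus stochastically dominated by IID signs of mean $3\eta/8$. By Hoeffding's inequality, their average reaches $3\eta/4$ with probability less than $0.1$. This bound holds on average over the model, so it holds for some model.

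(b) Put $\eta=c_1/\sqrt M$, with $c_1$ small in terms of $\gamma$. Give each edge $(s,t)$ the law $(1+\zeta x_sx_t)/4$, choosing $\zeta=\pm\eta$ independently and uniformly. On each edge, a decision $(j,v)\in\{\pm1\}\times[-2,2]$ earns the score

$$jx_sx_t+v(x_s-jx_t)-v^2/2.$$

Under any law of $(x_s,x_t)$, the best expected score is

$$|\operatorname{Cov}(x_s,x_t)|+\tfrac12\big((\mathbb Ex_s)^2+(\mathbb Ex_t)^2\big).$$

Let $F(\zeta,\gamma)$ be the best expected score given a measurement at level $\gamma$, for a known value $|\zeta|\le1/2$. Put $\mu_s=\tanh(\gamma w_s)$ and $Z=1+\zeta\mu_s\mu_t$. The posterior mean of $x_s$ is $(\mu_s+\zeta\mu_t)/Z$, and the posterior covariance is $\zeta(1-\mu_s^2)(1-\mu_t^2)/Z^2$.

The measurement has density $Z$ relative to its law at $\zeta=0$, under which $\mu_s$ and $\mu_t$ are independent and symmetric. Expanding in $\zeta$ gives

$$F(\zeta,\gamma)=1-f(\gamma)+|\zeta|f(\gamma)^2+O(\zeta^2),\qquad f(\gamma)=\mathbb E_0[1-\mu_s^2].$$

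The function $f$ is the minimum mean squared error for a uniform sign. It is positive, and $f'(\gamma)=-\mathbb E_0[(1-\mu_s^2)^2]\in[-1,0]$ by [9]. The oracle at level $\gamma-\tau$ therefore has mean score at least

$$1-f(\gamma)-\tau+\eta f(\gamma)^2-C\eta^2.$$

Given $\mathbf Y$, the edges of $\mathbf x$ are independent, with laws of the same form and parameters $\mathbb E[\zeta\mid\mathbf Y]$. The ratio $\mathbb E|\mathbb E[\zeta\mid\mathbf Y]|/\eta$ is the total variation distance between the two possible laws of the data on one edge. By Pinsker's inequality, it is at most $1/2$ for small $c_1$. The best mean score of a learner is hence at most

$$1-f(\gamma)+\tfrac12\eta f(\gamma)^2+C\eta^2.$$

Choose $c_1$ and then $c$ small enough that the two bounds differ by at least $\eta f(\gamma)^2/4$. Let the loss be one when the average score is below their midpoint.

The oracle's scores are independent and bounded. The learner's scores are independent given its observations and decision, and their conditional means are bounded by the optimal ones, which are IID. Since $N\eta^2\ge c_1^2/c$ can be made as large as required, Chebyshev's inequality gives both risk bounds. □

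Algorithm 1 uses the probe while fitting the model, and this feature cannot be dropped. Call a scheme *two-stage* if it computes an estimate $\widehat\theta$ from $\mathbf Y$ alone, and then takes an optimal decision under the exact posterior $p(\mathbf x\mid\mathbf z,\mathbf r;\widehat\theta)$. Maximum likelihood followed by exact inference is an example.

**Theorem 4.** *Consider independent spins, $p(\mathbf x;\theta)\propto\exp\sum_s\theta_sx_s$ with $|\theta_s|\le1/4$. Let $\mathbf z$ and $\mathbf r$ come from binary symmetric channels with correlations $1/2$ and $\kappa\le1/4$. If $1\le M\le c\sqrt N$, then for every two-stage scheme there are a model and a zero-one loss for which $\mathcal R^*\le0.1$, while the scheme has risk at least $0.9$.*

*Proof.* Choose $\theta_s=\pm\eta$ independently and uniformly, with $\eta=1/(4\sqrt M)$. By Pinsker's inequality, the Bayes error for each sign is at least $3/8$. The signs remain independent given the data. Hence the number of nodes with $|\widehat\theta_s-\theta_s|\ge\eta$ stochastically dominates a binomial variable with parameters $N$ and $3/8$. We can therefore fix $\theta$ so that this number is at least $N/4$ with probability at least $0.99$.

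Let $P_s$ and $\widehat P_s$ be the probabilities of $x_s=1$ given $(z_s,r_s)$ under $\theta$ and $\widehat\theta$. With $\lambda=e^{2(\widehat\theta_s-\theta_s)}$, we have

$$\widehat P_s-P_s=P_s(1-P_s)h(P_s),\qquad h(P)=\frac{\lambda-1}{1+(\lambda-1)P}.$$

Infinite estimates are handled by taking limits. For $P<P'$,

$$h(P)-h(P')=(P'-P)h(P)h(P')\ge(P'-P)\big(1-e^{-2|\widehat\theta_s-\theta_s|}\big)^2. \tag{12}$$

For $j=\pm1$, define

$$\omega_s(j)=-j\big/\mathbb E\big[P_s(1-P_s)\mathbb 1\{z_s=j\}\big].$$

These weights are bounded in absolute value by a universal constant $\bar\omega$. Given $\widehat\theta$, the expectation of $\omega_s(z_s)(\widehat P_s-P_s)$ is a weighted average of $h(P_s)$ over $z_s=-1$, minus a weighted average over $z_s=+1$. Since $\kappa\le1/4$, every value of $P_s$ with $z_s=+1$ exceeds every value with $z_s=-1$ by a universal positive constant. By (12), this expectation is nonnegative at every node, and is at least $c'\eta^2$ when $|\widehat\theta_s-\theta_s|\ge\eta$.

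Now put

$$T=\sum_s\omega_s(z_s)\mathbb 1\{x_s=1\},\qquad\widehat T=\sum_s\omega_s(z_s)\widehat P_s.$$

Set $A=5\bar\omega\sqrt N$, and let a real decision $d$ incur the loss $\mathbb 1\{|d-T|>A\}$. For fixed $\mathbf z$ and any product law of $\mathbf x$, Chebyshev's inequality places $T$ within $A$ of its mean with probability at least $0.99$. Thus $\mathcal R^*\le0.01$. For the same reason, the interval chosen by the scheme must intersect $[\widehat T-A,\widehat T+A]$, so $|d-\widehat T|\le2A$.

Given $\widehat\theta$, the difference $\widehat T-T$ is a sum of independent terms with total variance at most $\bar\omega^2N$. With probability at least $0.99$ over $\widehat\theta$, its mean is at least $c'N\eta^2/4$. This exceeds $5A$ when $M\le c\sqrt N$ and $c$ is small. In that case $\widehat T-T>3A$ with conditional probability at least $0.99$, and the loss is one. □

On the same examples, with any fixed $\kappa>0$, Algorithm 1 needs only $O(\log N)$ samples.

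## 6 Discussion

The work of [17] suggested that a fitted model can be wrong and still give the right answers. We have shown that this holds for sampling error, for the full posterior and at every fixed temperature. With logarithmically many samples, the fitted model may be far from the truth as a distribution. A faint measurement of the new instance nevertheless suffices to turn that whole discrepancy into valid evidence.

The result has three limitations. First, it concerns estimation: inference in the fitted model may remain hard, and we do not bound the bias of tree-reweighted belief propagation or of any other approximation. Second, the guarantees average over the training sample, and the tables are redrawn for each new instance, although the same data can be reused. Third, the constants grow exponentially with the degree and the interaction strength.

The graph is assumed known. Under standard nondegeneracy conditions, it can first be recovered from a separate set of $O(\log N)$ clean samples [6]. It remains open whether a comparable guarantee holds when the graph contains unknown edges too weak to detect, and whether the second logarithm in Theorem 2 is necessary.
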